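# Service Request Duplication on Independent Servers: The Polynomial-Time Budget Factor Is Two Under Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**—A duplicated service request is completed by its fastest copy. Choosing the servers that receive the copies contains the non-adaptive minimum-element problem, which cannot be usefully approximated without exceeding the cost budget. Known polynomial-time algorithms exceed the budget by a factor that grows with the instance. We show that the best possible factor is two, assuming the randomized Exponential Time Hypothesis (ETH). The servers have arbitrary costs and independent, explicitly given latency distributions, and there is a fixed number of latency and reliability requirements. If some set meets the requirements within the budget, then for every fixed $\varepsilon>0$ our randomized polynomial-time algorithm meets them within a factor $1+\varepsilon$ using $2+\varepsilon$ times the budget. Under randomized ETH, no polynomial-time algorithm using $2-\varepsilon$ times the budget approximates even the mean latency within $2^{\sqrt n}$, where $n$ is the input length. The same threshold holds for minimizing cost plus expected latency penalty. Budget factor $1+\varepsilon$ is achievable in quasi-polynomial time, and in polynomial time when the dynamic range is at most quasi-polynomial.

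**Index Terms**—Service request duplication, service-level latency, service-level reliability, minimum-element problem, approximation algorithms

## 1 Introduction

Sending a request to several servers and keeping the first reply lowers both latency and outage probability, but every copy consumes resources. Li *et al.* [1] build an online scheme for vehicular edge computing around this tradeoff. For each request, their scheme must select a set of servers that minimizes cost plus an expected penalty for delay and outage. Their regret analysis uses an exact minimizer, while their algorithm uses a greedy rule, because exact minimization is NP-hard.

The underlying task is the *minimum-element problem* of Goel, Guha and Munagala [2]: select independent random variables within a budget so that their expected minimum is smallest. It is NP-hard to approximate within any polynomial in the support size. A $(1+\varepsilon)$-approximation becomes possible with a larger budget, the known factor being $O(\log\log U)$ for fixed $\varepsilon$ and values in $\{0,\dots,U\}$ [2], [3]. We ask how much extra budget efficient selection really needs. There are three challenges.

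First, the failure probability of a set is exponential in the sum of its servers' cumulative hazards. A one percent error in this sum can change the mean latency by an unbounded factor. Second, a server can be used only once, so the error cannot be covered by taking each selected server twice. Some servers must be identified exactly, and which ones depends on those already identified. Third, hazards span logarithmically many scales. Guessing a server or a time for each scale takes superpolynomial time.

For the first challenge, we construct an oracle whose answer would be good if its hazards were slightly larger. For the second, we compare this answer with an unknown feasible set. Either their union, after cheap repairs, has enough surplus to absorb the error, or a random move is likely to find more servers of the feasible set. For the third, we show that the number of bits guessed is proportional to the cost of the servers found, and is logarithmic in total.

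Our contributions, for independent servers and a fixed number of requirements, are these:

- We give a randomized polynomial-time algorithm with budget factor $2+\varepsilon$ and loss $1+\varepsilon$ in each requirement (Theorem 1). To our knowledge, no constant factor was known even for the non-adaptive minimum-element problem.
- We obtain a $(2+\varepsilon)$-approximation for the per-request problem of [1] with nonnegative queue weights (Corollary 1).
- We reach budget factor $1+\varepsilon$ in quasi-polynomial time, and in polynomial time for quasi-polynomial dynamic range (Theorem 2).
- Under randomized ETH, we prove that the factor two is optimal in polynomial time, even with unit costs (Theorem 3).

Section 2 reviews earlier work and Section 3 gives the model. Section 4 formulates the problem and builds the oracle. Section 5 presents the algorithms, Section 6 proves the lower bound, and Section 7 concludes.

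## 2 Related Work

Earlier work falls into three groups.

*Service Duplication.* Vulimiri *et al.* [4] and Joshi *et al.* [5] study when redundancy reduces latency. Li *et al.* [1] learn the latency distributions while controlling cost and reliability. We study the selection problem that remains once distributions, or estimates of them, are available.

*Probing for an Extreme Value.* Maximizing the expected maximum of a given number of variables has an approximation scheme [6], and even an efficient one [7]. For minimization, the closest work is [2], from which we take the connection to covering programs with monotone columns. Wang, Gupta and Williams [3] obtain a 4-approximation with budget factor $O(\log\log U)$ for the adaptive problem, where each value is seen before the next selection. That is a different benchmark: in our problem all copies are sent before any reply arrives.

*Algorithmic Tools.* Standard dynamic programming approximates a $d$-dimensional subset sum of $N$ vectors in time $(N/\varepsilon)^{O(d)}$, which is too slow when $d$ is logarithmic. We prove the subroutine we need by combining recursive greedy search [8], random bucketing [9], and special treatment of coordinates with large error, in the spirit of [10]. Guessing many rounded contributions through their bounded sum follows [11]. Our lower bound applies a standard direct product to the parameterized inapproximability theorem of Guruswami *et al.* [12].

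## 3 System Model

We consider one request and a set $V=\{1,\dots,N\}$ of available servers.

### 3.1 Service-Level Latency

Server $i$ has latency $L_i$ with values in $0\le \ell_1<\dots<\ell_m$, where $\ell_m$ may represent a timeout. The $L_i$ are independent and their distributions are given as tables. A duplication set $A\subseteq V$ has latency $L_A=\min_{i\in A}L_i$, with $L_\emptyset=\ell_m$. Thus
$$\Pr(L_A\ge \ell_j)=\prod_{i\in A}\Pr(L_i\ge \ell_j).$$

### 3.2 Duplication Cost

A copy on server $i$ costs $c_i\ge0$, for example its expected computation time. We write $c(A)=\sum_{i\in A}c_i$.

### 3.3 Service-Level Reliability

A *requirement* is an inequality $\mathbb E[\varphi(L_A)]\le b$, where $b>0$ and $\varphi$ is nonnegative, nondecreasing and given as a table. Examples are bounds on the mean latency, on the outage probability $\Pr(L_A>L^{\max})$, and on the moments of $(L_A-L^{\max})_+$.

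## 4 Problem Formulation and Analysis

Given a budget $B>0$ and $K$ requirements, the problem is
$$\text{P1}:\quad\text{find }A\text{ with } c(A)\le B\ \text{ and }\ \mathbb E[\varphi_q(L_A)]\le b_q\quad(q=1,\dots,K).$$
An *$(\alpha,\beta)$-solution* satisfies $\mathbb E[\varphi_q(L_A)]\le\alpha b_q$ for all $q$ and $c(A)\le\beta B$. We also consider
$$\text{P2}:\quad\min_{A\subseteq V}\ c(A)+\mathbb E[\varphi(L_A)].$$
Problem (20) of [1] has the form P2 when its queue weights are nonnegative.

All data are rational, and $n$ is the input length in bits. The *dynamic range* of P1 is $W=\max\{2,\max_q\varphi_q(\ell_m)/b_q\}$, so $\ln W=O(n)$.

### 4.1 Problem Transformation

Let $\varepsilon\le1/100$. Delete the servers that cost more than $B$ and scale so that $B=1$. Put $\sigma=\varepsilon/N$ and $\Lambda=\ln(W/\varepsilon)$. Raise every cost below $\sigma$ to $\sigma$.

The *hazard* of server $i$ at index $j$ is $a_i(j)=\min\{\Lambda,-\ln\Pr(L_i\ge\ell_j)\}$, replaced by $0$ if it is below $\sigma$. It is nondecreasing in $j$. Write $a_A=\sum_{i\in A}a_i$. With $\varphi_q(\ell_0)=0$, define
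$$w_{qj}=\frac{\varphi_q(\ell_j)-\varphi_q(\ell_{j-1})}{b_q},\qquad \Phi(a)=\max_q\sum_{j=1}^m w_{qj}e^{-a(j)}.$$
The function $\Phi$ is convex and coordinatewise nonincreasing, and $\sum_jw_{qj}\le W$.

Zeroing small entries changes $a_A(j)$ by at most $\varepsilon$. The indices at which a member of $A$ is capped contribute at most $We^{-\Lambda}=\varepsilon$ to $\Phi(a_A)$. Hence
$$\max_q\frac{\mathbb E[\varphi_q(L_A)]}{b_q}\le\Phi(a_A)\le e^{\varepsilon}\max_q\frac{\mathbb E[\varphi_q(L_A)]}{b_q}+\varepsilon. \tag{1}$$
For the analysis, fix a feasible set $S$ of P1, unknown to the algorithm. Then
$$c(S)\le1+\varepsilon,\qquad \Phi(a_S)\le1+3\varepsilon. \tag{2}$$

We write logarithms and exponentials as exact. Rational approximations with polynomially many bits suffice and change only the constants multiplying $\varepsilon$. We repeatedly use the following consequence of the entropy bound on binomial coefficients:
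$$\big|\{z\in\mathbb Z_{\ge0}^d:\textstyle\sum_r z_r\le s\}\big|\le4^{\sqrt{ds}}. \tag{3}$$

### 4.2 Oracle Solution

We first approximate vector sums in time singly exponential in the dimension. Write $x(A)=\sum_{i\in A}x_i$, and let $\|\cdot\|$ denote the Euclidean norm.

**Lemma 1.** *Given $x_1,\dots,x_N\in\mathbb Q_{\ge0}^d$ and $\eta\in(0,1/2)$, one can compute a random list of sets, in time $2^{O(d/\eta)}$ times a polynomial in the input length, with the following property. For each fixed $G$ with $x(G)\in[0,1]^d$, with probability at least $1/2$ the list contains a set $Z$ with $\|x(Z)-x(G)\|_\infty\le\eta$.*

**Proof.** We obtain error $43\eta$, which suffices after rescaling. Call $x_i$ *small* if $\|x_i\|_\infty\le\eta/d$, and *large* otherwise. We approximate the two parts of $G$ separately and output all unions.

*Small vectors.* For each $y\in(\eta\mathbb Z\cap[0,1])^d$, consider the polytope $0\le z_i\le1$, $y\le\sum_iz_ix_i\le y+\eta\mathbf 1$, where $i$ ranges over the small vectors. If it is nonempty, take a vertex and round it down. A vertex has at most $d$ fractional entries, so for a suitable $y$ the error is at most $2\eta$.

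*Large vectors.* The set $G$ contains at most $d^2/\eta$ large vectors. Place all large vectors independently and uniformly into $M=\lceil d^2/\eta\rceil^2$ ordered buckets. With probability at least $1/2$, no two from $G$ share a bucket. Assume this event. For an interval $I$ of buckets, let $x^*(I)$ be the sum of the vectors of $G$ in $I$. With $H=\lceil\log_2(d^2/\eta)\rceil$, the inequality $\|x^*(I)\|_1\le d2^{-H}$ forces $x^*(I)=0$.

For $0\le h\le H$ put
$$\lambda_h=\left(\tfrac65\right)^h,\qquad \tau_h=\eta\left(\tfrac{19}{20}\right)^h,\qquad \mu_h=\tfrac\eta6\left(\tfrac35\right)^h,\qquad \nu_h=\tfrac16\tau_h2^{-h}.$$
Note that $\nu_h\le\mu_h\le\tau_h/6$. Let $\mathcal Y_h$ consist of the vectors $y\in[0,2]^d$ of the following form. On some set of at most $3d\cdot1.08^{-h}$ coordinates, the entries are multiples of $\nu_h$. The other entries are multiples of $\mu_h$ and sum to at most $d2^{-h}+\mu_h$. By (3),
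$$\log|\mathcal Y_h|=O\big(0.97^h\,d/\eta+\sqrt d\big). \tag{4}$$

*The recursion.* The procedure $\mathrm{Solve}(h,I,y,E)$ receives a target $y$ and error vectors $E=(E_h,\dots,E_H)$. It forms candidates $(Z,E')$ as follows.

- If $h=H$, the only candidate is $Z=\emptyset$ with $E'_H=E_H-y$.
- If $h<H$, try each split of $I$ into consecutive, possibly empty intervals $I_1,I_0,I_2$ with $|I_0|\le1$, and each $y_1,y_2\in\mathcal Y_{h+1}$. Call Solve at depth $h+1$ on $(I_1,y_1)$ and then on $(I_2,y_2)$, passing on the updated vectors $E_{h+1},\dots,E_H$. Suppose the calls return $Z_1,Z_2$. For each set $Z_0$ of at most one vector from $I_0$, form $Z=Z_0\cup Z_1\cup Z_2$ with $E'_h=E_h+y_1+y_2+x(Z_0)-y$.

A candidate is *valid* if every coordinate $r$ satisfies
$$|E'_h(r)|\le\max\{\tau_h,\ |E_h(r)|+\tau_h2^{-h}\}. \tag{5}$$
Solve returns a valid candidate minimizing $\Psi_h(E')=\sum_{l=h}^H\lambda_l\|E'_l\|^2$, and fails if there is none. We run it at depth $0$ on all buckets, with $E=0$, for each $y\in\mathcal Y_0$. By (4), the number of calls is at most $\prod_{h=0}^H O(M|\mathcal Y_h|^2)=2^{O(d/\eta)}$.

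By induction, every answer satisfies $\sum_{l\ge h}(E'_l-E_l)=x(Z)-y$. In the calls that make up a top-level answer, $E_h$ is updated $2^h$ times, so (5) gives $\|E_h\|_\infty\le2\tau_h$ at the end. Every top-level answer therefore has $\|x(Z)-y\|_\infty\le40\eta$. It remains to show that a call with an accurate $y$ does not fail.

*Success of the recursion.* Put $\Gamma=d\eta^2/4$, $\Delta_H=0$ and $\Delta_h=2(\Delta_{h+1}+d\lambda_{h+1}\mu_{h+1}^2)$. Then
$$\Delta_0\le\frac{d\eta^2}{36}\sum_{h\ge1}\left(\tfrac{108}{125}\right)^h=\tfrac3{17}d\eta^2.$$
Call $r$ *critical* for $E_h$ if $|E_h(r)|>\tau_h/2$. If $\lambda_h\|E_h\|^2\le\Gamma$, at most $d\cdot1.08^{-h}$ coordinates are critical.

We claim that Solve returns an answer with $\Psi_h(E')\le\Theta$, where
$$\Theta=\lambda_h\|E_h+x^*(I)-y\|^2+\Psi_{h+1}(E)+\Delta_h,$$
whenever the following conditions hold:

1. $\|x^*(I)\|_1\le d2^{-h}$.
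2. $y$ is within $\mu_h$ of $x^*(I)$ in every coordinate, and within $\nu_h$ in those critical for $E_h$.
3. $\lambda_h\|E_h\|^2\le\Gamma$ and $\Theta\le\Gamma$.

For $h=H$ we have $x^*(I)=0$, so the only candidate is valid and has value $\Theta$.

For $h<H$, split $I$ at a weighted median, so that $\|x^*(I_b)\|_1\le d2^{-h-1}$ for $b=1,2$. We choose $y_1$ and then $y_2$. Define
$$e_0=E_h+x^*(I)-y,\qquad \xi_b=y_b-x^*(I_b),\qquad e_b=e_{b-1}+\xi_b.$$
Let $\Theta_b$ be $\lambda_h\|e_b\|^2$ plus the value of $\Psi_{h+1}$ after $b$ recursive calls. Then $\Theta_0=\Theta-\Delta_h$. We will ensure $\Theta_b\le\Theta_{b-1}+\Delta_h/2$.

Before call $b$ we have $\Theta_{b-1}\le\Gamma$, so the current $E_{h+1}$ satisfies $\lambda_{h+1}\|E_{h+1}\|^2\le\Gamma$. Obtain $y_b$ by unbiased random rounding of $x^*(I_b)$. Use mesh $\nu_{h+1}$ on the coordinates critical for $E_h$ or $E_{h+1}$. On the others use mesh $\mu_{h+1}$ and systematic rounding: add one uniform shift to all partial sums, round them down, and take differences. This raises their total by at most $\mu_{h+1}$, so every outcome lies in $\mathcal Y_{h+1}$.

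Since $\mathbb E\xi_b=0$ and $\mathbb E\|\xi_b\|^2\le d\mu_{h+1}^2/4$, some outcome satisfies
$$\lambda_h\|e_b\|^2+\lambda_{h+1}\|E_{h+1}-\xi_b\|^2\le\lambda_h\|e_{b-1}\|^2+\lambda_{h+1}\|E_{h+1}\|^2+d\lambda_{h+1}\mu_{h+1}^2.$$
Fix this outcome, and let $\Theta'$ be the quantity $\Theta$ of the recursive call. Then
$$\lambda_h\|e_b\|^2+\Theta'\le\Theta_{b-1}+\Delta_h/2\le\Gamma.$$
The three conditions hold for that call, so induction gives $\Theta_b\le\Theta_{b-1}+\Delta_h/2$.

Finally, let $Z_0$ be the part of $G$ in $I_0$. Then $E'_h=e_2$. It differs from $E_h$ by at most $3\mu_h\le\tau_h/2$ in every coordinate, and by at most $3\nu_h\le\tau_h2^{-h}$ in the critical ones. This candidate is valid and has value $\Theta_2\le\Theta$, which proves the claim.

At the top level, let $y$ be $x^*(I)$ rounded down to mesh $\mu_0$. Then $\Theta\le(\frac1{36}+\frac3{17})d\eta^2\le\Gamma$, so the call succeeds. Its error is at most $41\eta$. □

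The oracle completes a given set $F$, provided that the hazards of the added servers are counted at $1+\eta$ times their value.

**Lemma 2.** *Let $0<\eta\le\varepsilon$, $F\subseteq V$ and $s\in[1/2,1]$. In time $\mathrm{poly}(n)\,(\Lambda/\varepsilon)^{O(K/\eta^2)}$ one can compute a random list $\mathrm{Oracle}(F,s)$ of subsets of $V\setminus F$ with the following property. For each fixed $G\subseteq V\setminus F$ with $c(G)\le3$ and $\Phi(a_F+sa_G)\le2$, with probability at least $1/2$ the list contains a set $Z$ with*
$$c(Z)\le c(G)+\varepsilon,\qquad \Phi\big(a_F+(1+\eta)s\,a_Z\big)\le\Phi(a_F+sa_G)+5\varepsilon.$$

**Proof.** Put $\rho=1+\eta/3$ and $r_v=\varepsilon\rho^v$. Let $D=O(\eta^{-1}\log(\Lambda/\varepsilon))$ be least with $r_D\ge2\Lambda$. Set $y_0=1$ and $y_v=e^{-sr_v}$ for $1\le v\le D$. For $t\in\{1,\dots,m+1\}^D$ define
$$Y_t(j)=y_D+\sum_{v:\,t_v>j}(y_{v-1}-y_v).$$
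With $w'_{qj}=w_{qj}e^{-a_F(j)}$, we have
$$\sum_jw'_{qj}Y_t(j)=y_D\sum_jw'_{qj}+\sum_{v=1}^D\psi_{qv}(t_v),\qquad \psi_{qv}(u)=(y_{v-1}-y_v)\sum_{j<u}w'_{qj}. \tag{6}$$
The functions $\psi_{qv}$ are known, nonnegative and nondecreasing.

Let $t_v$ be the first index at which $a_G$ reaches $r_{v-1}$, or $m+1$ if there is none. Then $Y_t(j)=y_v$ for the largest $v$ with $t_v\le j$, taking $v=0$ if there is none. Checking the cases $v=0$, $0<v<D$ and $v=D$ gives
$$Y_t(j)\le e^{\varepsilon}e^{-sa_G(j)}+e^{-\Lambda}.$$
Thus (6) is at most $\Phi(a_F+sa_G)+4\varepsilon\le3$.

Guess the integers $z_{qv}=\lceil D\psi_{qv}(t_v)/\varepsilon\rceil$. For each $q$ they sum to at most $4D/\varepsilon$, so (3) leaves $2^{O(KD/\sqrt\varepsilon)}$ guesses. Let $\hat t_v\le m+1$ be largest with $\psi_{qv}(\hat t_v)\le z_{qv}\varepsilon/D$ for all $q$. Then $\hat t_v\ge t_v$, and replacing $t$ by $\hat t$ raises (6) by at most $\varepsilon$.

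For each $v$ with $\hat t_v\le m$, also guess the power of two $M_v\in[a_G(\hat t_v),2a_G(\hat t_v))$. These numbers lie in $[\varepsilon,2N\Lambda]$ and are nondecreasing when ordered by $\hat t_v$. There are thus $2^{D}\mathrm{poly}(N\Lambda/\varepsilon)$ guesses.

For every guess, apply Lemma 1 with accuracy $\eta/8$ to the vectors $\big(c_i/3,(a_i(\hat t_v)/M_v)_v\big)$, $i\notin F$, and output all the sets found. For the correct guess, with probability at least $1/2$ we obtain $Z$ with $c(Z)\le c(G)+\varepsilon$ and
$$(1+\eta)a_Z(\hat t_v)\ge(1+\eta)(1-\eta/4)\,r_{v-1}\ge r_v\qquad(\hat t_v\le m).$$
Given $j$, take the largest $v$ with $\hat t_v\le j$, or $v=0$ if there is none. Then $e^{-(1+\eta)sa_Z(j)}\le y_v\le Y_{\hat t}(j)$. Summing with the weights $w'_{qj}$ proves the lemma. □

## 5 Algorithm Design

Call a server *spare* if it lies outside $S$. The algorithm grows a set $F$ that consists, by cost, mostly of servers of $S$. It stops when spare servers can absorb the oracle's error. In Sections 5.1–5.3, put
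$$\eta=\varepsilon/24,\qquad k=\lfloor\log_2(\Lambda/\sigma^2)\rfloor+1,\qquad\kappa=\varepsilon/k.$$
The *density* of server $i$ at $j$ is $a_i(j)/c_i$. Every nonzero density, and every nonzero $a_A(j)$, lies in $[\sigma,\sigma2^k)$.

A set $Y$ is *pure* if $c(Y\setminus S)\le\varepsilon c(Y)$. Disjoint unions of pure sets are pure. Consequently, once the longest pure prefix of a list is removed, every prefix $Y$ of the remainder satisfies
$$c(Y\setminus S)\ge\varepsilon c(Y). \tag{7}$$
A set $F$ is *sound* if $c(F\setminus S)\le2\varepsilon c(F)+\varepsilon$. By (2), a sound set has $c(F)\le2$ and $c(F\setminus S)\le5\varepsilon$.

### 5.1 Seed Set Construction

We first remove the servers whose hazard cannot be partly supplied by spare servers of comparable cost.

**Lemma 3.** *Without knowing $S$, one can list $2^{O(k/\sqrt\varepsilon)}$ seed sets, one of which is a sound set $F_0$ with the following property. For every $Y\subseteq V\setminus F_0$ and every index $j$, there is a set $R\subseteq V\setminus S$ with*
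$$c(R)\le3c(Y)+\kappa,\qquad a_R(j)\ge\tfrac\varepsilon2\,a_Y(j).$$

**Proof.** Class $0$ contains the servers with $c_i\le\kappa$. Class $p\ge1$ contains those with $\kappa2^{p-1}<c_i\le\kappa2^p$. For $0\le u<k$, list $(p,u)$ contains the servers of class $p$ whose density ever reaches $\sigma2^u$, ordered by the first index at which it does.

Start with $F_0=\emptyset$ and process the lists in a fixed order. Delete the current members of $F_0$ from the list, and let $P$ be the longest pure prefix of what remains.

- If $p\ge1$, record $z=|P|$ and add $P$ to $F_0$.
- If $p=0$, record $z=\lceil c(P)/\kappa\rceil$ and add the longest prefix of cost at most $z\kappa$. This prefix contains $P$ and costs less than $c(P)+\kappa$.

Then $c(F_0\setminus S)\le\varepsilon c(F_0)+k\kappa$, so $F_0$ is sound. The recorded integers determine $F_0$, and those of class $p$ sum to at most $4\cdot2^{-p}/\kappa$. By (3), the number of possible records is at most
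$$\prod_{p\ge0}4^{\sqrt{4k2^{-p}/\kappa}}=2^{O(k/\sqrt\varepsilon)}.$$
We list the sets produced by all of them.

Now fix $Y$ and $j$. For a set $X$, let $X_p$ be its members of class $p$, and let $X_{p,u}$ be those that also have density at least $\sigma2^u$ at $j$. Hazards are nondecreasing, so $V_{p,u}$ is a prefix of list $(p,u)$. The set $Y_{p,u}$ avoids $F_0$, so it lies in the part of this prefix that remained after $P$ was removed. By (7),
$$c(V_{p,u}\setminus S)\ge\varepsilon c(Y_{p,u}). \tag{8}$$

In each class $p$, take spare servers in nonincreasing order of density at $j$, until their cost is at least $\varepsilon c(Y_p)$ or none remain. Let $R$ be the set taken. For each $u$, either $R_p$ contains all of $V_{p,u}\setminus S$, or $R_p=R_{p,u}$ and its cost is at least $\varepsilon c(Y_p)$. Together with (8), this gives $c(R_{p,u})\ge\varepsilon c(Y_{p,u})$.

Multiply this inequality by $\sigma$ for $u=0$ and by $\sigma2^{u-1}$ for $u\ge1$, and sum over $p$ and $u$. The total multiplier of each server lies between half its density and its density. Hence $a_R(j)\ge\frac\varepsilon2a_Y(j)$.

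Nothing is taken from a class with $Y_p=\emptyset$. In the other classes, the last server taken costs at most $\kappa$ if $p=0$, and at most $2c(Y_p)$ if $p\ge1$. The cost bound follows. □

### 5.2 Obtaining the Duplication Set

Call $Z\subseteq V\setminus F$ a *proposal* for $F$ if
$$c(Z)\le1+2\varepsilon,\qquad\Phi\big(a_F+(1+\eta)a_Z\big)\le1+8\varepsilon. \tag{9}$$
By (2) and Lemma 2 with $G=S\setminus F$, the list $\mathrm{Oracle}(F,1)$ contains a proposal with probability at least $1/2$.

For $0\le v<k$, let $t_v$ be the first index with $a_Z(t_v)\ge\sigma2^v$. Let $\pi_v$ list $Z$ in nonincreasing order of density at $t_v$. If there is no such index, $\pi_v$ is empty.

**Algorithm 1. Duplication Set Selection**

For each seed set, run $\lceil8\cdot4^{2/\kappa}\rceil$ independent trials. A trial starts with $F$ equal to the seed and repeats the following steps while $c(F)\le2$.

1. Choose any proposal $Z$ from $\mathrm{Oracle}(F,1)$. If there is none, end the trial.
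2. If $F\cup Z'$ is a $(1+16\varepsilon,2+16\varepsilon)$-solution for some $Z'$ in $\mathrm{Oracle}(F,1/(1+\eta))$, return it.
3. Draw $v$ uniformly from $\{0,\dots,k-1\}$, and independently draw an integer $z\ge1$ with probability $2^{-z}$.
4. Add to $F$ the shortest prefix of $\pi_v$ of cost at least $z\kappa$. If there is none, end the trial.

### 5.3 Algorithm Performance Analysis

The next lemma shows that either Step 4 has many good moves or Step 2 can finish.

**Lemma 4.** *Let $F\supseteq F_0$ be sound and let $Z$ be a proposal for $F$. Let $P_v$ be the longest pure prefix of $\pi_v$, and put $z_v=\lfloor c(P_v)/\kappa\rfloor$.*

*(a) If $z_v\ge1$, then Step 4 with the pair $(v,z_v)$ keeps $F$ sound.*

*(b) If $\sum_vz_v<k$, then some $G\subseteq V\setminus F$ satisfies*
$$c(F)+c(G)\le2+15\varepsilon,\qquad\Phi\big(a_F+a_G/(1+\eta)\big)\le1+8\varepsilon.$$

**Proof.** (a) The added prefix $Y$ is contained in $P_v$, and $c(P_v)<(z_v+1)\kappa\le2c(Y)$. Hence $c(Y\setminus S)\le2\varepsilon c(Y)$. Since $Y$ is disjoint from $F$, soundness is preserved.

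(b) Here $\sum_vc(P_v)\le2k\kappa=2\varepsilon$. For each $v$ for which $t_v$ exists, apply Lemma 3 to $P_v$ and $t_v$ to obtain a spare set $R_v$. Their union $R$ costs at most $6\varepsilon+k\kappa=7\varepsilon$. Put $T=(Z\cup R)\setminus S$.

Fix such a $v$. The members of $Z\setminus P_v$ whose density at $t_v$ exceeds a given threshold form a prefix of the remainder of $\pi_v$. Apply (7) to this prefix and integrate over the threshold. This gives
$$a_T(t_v)\ge\varepsilon\,a_{Z\setminus P_v}(t_v).$$
Since $R_v\subseteq T$, we also have $a_T(t_v)\ge\frac\varepsilon2a_{P_v}(t_v)$. The two bounds imply $a_T(t_v)\ge\frac\varepsilon3a_Z(t_v)$.

If $a_Z(j)\in[\sigma2^v,\sigma2^{v+1})$, then $t_v\le j$ and $a_T(j)\ge a_T(t_v)\ge\frac\varepsilon6a_Z(j)$. Thus, at every index,
$$a_T\ge4\eta\,a_Z. \tag{10}$$

Take $G=(S\cup Z\cup R)\setminus F$. Then
$$c(F)+c(G)\le c(S)+c(F\setminus S)+c(Z)+c(R)\le2+15\varepsilon.$$
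Moreover, $a_F+a_G\ge a_S+a_T$ and $a_G\ge a_Z$. Using $1/(1+\eta)\ge1-\eta$ and (10),
$$
\begin{aligned}
a_F+\frac{a_G}{1+\eta}&\ge\tfrac12(a_F+a_G)+\tfrac12\big(a_F+(1-2\eta)a_G\big)\\
&\ge\tfrac12a_S+\tfrac12\big(a_F+(1+2\eta)a_Z\big).
\end{aligned}
$$
Convexity and monotonicity of $\Phi$, with (2) and (9), finish the proof. □

**Theorem 1.** *There is a randomized algorithm that runs in time $(n/\varepsilon)^{O(K/\varepsilon^2)}$ and, for every feasible instance of P1, returns a $(1+\varepsilon,2+\varepsilon)$-solution with probability at least $2/3$.*

**Proof.** We analyze Algorithm 1 and then replace $\varepsilon$ by $\varepsilon/16$. We claim that a trial currently at a sound set $F\supseteq F_0$ returns a solution with probability at least
$$\beta(F)=4^{-1-(2-c(F))/\kappa}\le\tfrac14.$$
We use downward induction on $|F|$. Step 1 finds a proposal with probability at least $1/2$. Condition on this proposal.

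If $\sum_vz_v<k$, apply Lemma 2 to the set $G$ of Lemma 4(b). With probability at least $1/2\ge2\beta(F)$, the list in Step 2 contains $Z'$ with $c(F\cup Z')\le2+16\varepsilon$ and $\Phi(a_{F\cup Z'})\le1+13\varepsilon$. By (1), the trial then returns a solution.

Suppose instead that $\sum_vz_v\ge k$ and that Step 2 does not return. For $z_v\ge1$, the pair $(v,z_v)$ is drawn with probability $2^{-z_v}/k$. It keeps $F$ sound by Lemma 4(a), and it multiplies $\beta$ by at least $4^{z_v}$. By induction, the conditional probability of success is at least
$$\frac{\beta(F)}k\sum_{v:\,z_v\ge1}2^{z_v}\ \ge\ \frac{2\beta(F)}k\sum_vz_v\ \ge\ 2\beta(F).$$
This proves the claim.

Since $\beta(F_0)\ge4^{-1-2/\kappa}$, all trials from $F_0$ fail with probability at most $e^{-2}<1/3$. Each trial has at most $2/\kappa+1$ rounds. Finally, $k=O(\log(n/\varepsilon))$, so there are $(n/\varepsilon)^{O(1/\varepsilon)}$ trials in total. Lemma 2 gives the running time. □

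**Corollary 1.** *For fixed $\varepsilon>0$, each of the following can be found in randomized polynomial time:*

*(a) a set of cost at most $(2+\varepsilon)B$ whose mean latency is at most $(1+\varepsilon)\min_{c(A)\le B}\mathbb E[L_A]$;*

*(b) a $(2+\varepsilon)$-approximate solution of P2.*

**Proof.** All positive values of $c(A)$ and $\mathbb E[\varphi(L_A)]$ lie in a known interval $[2^{-\mathrm{poly}(n)},2^{\mathrm{poly}(n)}]$. Cover it by a geometric grid of ratio $1+\varepsilon$. Add a point at one quarter of its lower end, which handles zero values. Apply Theorem 1, with amplified success probability, to every grid value of $b_1$, and in case (b) also of $B$. Keep the best set found and rescale $\varepsilon$. □

### 5.4 Moderate Dynamic Range

If the oracle can be run with a much smaller $\eta$, a cheap set of spare servers already covers its error.

**Theorem 2.** *Fix $K$ and $\varepsilon,\gamma>0$. For a feasible instance of P1, a $(1+\varepsilon,1+\varepsilon)$-solution can be found with probability at least $2/3$ in time $n^{O(1)}\exp(O((\ln W)^\gamma))$, and also in time $2^{O(\log^3n)}$. In particular, for every fixed $C$, polynomial time suffices when $\ln W\le(\log n)^C$.*

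**Proof.** For an integer $J\ge1$, now put
$$\kappa=\varepsilon/(J+1),\qquad\rho=(\Lambda/\kappa)^{1/J},\qquad\eta=\kappa/(2\rho).$$
For $0\le u\le J$, list the servers of cost at most $\kappa$ whose density ever reaches $\rho^u$, ordered by the first index at which it does. From each list take the shortest prefix whose spare servers cost at least $\kappa$, or the whole list if there is no such prefix.

Let $F$ consist of these prefixes and the members of $S$ that cost more than $\kappa$. There are $(N+1)^{O(J/\varepsilon)}$ possibilities for $F$, and we try them all. Put $T=F\setminus S$ and $G=S\setminus F$. Then $c(T)\le2\varepsilon$ and
$$a_F+a_G/(1+\eta)\ge a_S+a_T-\eta a_G.$$

Fix $j$, and let $\delta$ be the largest density at $j$ in $G$, with $\delta=0$ if $G$ is empty. Then $a_G(j)\le2\delta$. If $\delta<1$, this gives $\eta a_G(j)\le\varepsilon$.

Otherwise, take the largest $u\le J$ with $\rho^u\le\delta$. A densest member of $G$ lies in list $u$ after the chosen prefix. That prefix therefore has spare cost at least $\kappa$, and all its members have density at least $\rho^u$ at $j$. Hence $a_T(j)\ge\kappa\rho^u$. This bound equals $\Lambda$ if $u=J$, and it is at least $\kappa\delta/\rho\ge\eta a_G(j)$ if $u<J$.

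At every index, then, $a_F+a_G/(1+\eta)$ is at least $a_S-\varepsilon$ or at least $\Lambda$. Its $\Phi$-value is at most $e^\varepsilon(1+3\varepsilon)+\varepsilon\le1+6\varepsilon$. With probability at least $3/4$, two calls to $\mathrm{Oracle}(F,1/(1+\eta))$ yield a set $Z$ such that $F\cup Z$ is a $(1+11\varepsilon,1+4\varepsilon)$-solution. Rescale $\varepsilon$.

For $J=\lceil3/\gamma\rceil$ we have $\eta^{-2}\log(\Lambda/\varepsilon)=O(\Lambda^\gamma)$, which gives the first time bound. For $J=\lceil\ln\Lambda\rceil$ we have $1/\eta=O(\log\Lambda)$, which gives the second. □

### 5.5 Limitations of Our Algorithm

The guarantees concern the selection of one duplication set from given independent distributions. We make no claim about learning regret. The running time is polynomial only for fixed $K$ and $\varepsilon$, and its exponent is too large for real-time use. The conditional exceedance moments in [1] are not requirements in our sense, although their unconditional versions are.

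## 6 Lower Bound

Randomized ETH asserts that, for some $\delta>0$, no bounded-error algorithm solves 3SAT on $v$ variables in time $O(2^{\delta v})$. We use the following result on constraint satisfaction problems with binary constraints (2CSPs).

**Fact 1** ([12, Theorems 1.2 and 1.3]). *Under ETH, there is a constant $\gamma>0$ such that no algorithm running in time $f(p)$ times a polynomial, for any computable $f$, distinguishes satisfiable 2CSPs with $p$ variables from those in which every assignment violates at least a $\gamma$ fraction of the constraints.*

The reduction in [12] is deterministic, so under randomized ETH the statement also holds for bounded-error algorithms. We may assume that there are at most $2p^2$ constraints. Indeed, if a pair of variables carries a fraction $\omega$ of the constraints, replace those constraints by $\lceil\omega p^2\rceil$ copies of their conjunction. This at most halves $\gamma$.

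**Theorem 3.** *Assume randomized ETH and fix $\varepsilon\in(0,1)$. No randomized polynomial-time algorithm finds, with probability at least $2/3$, a $(2^{\sqrt n},2-\varepsilon)$-solution of every feasible instance of P1. This holds even for unit costs, $K=1$ and $\varphi_1(L)=L$. Likewise, no such algorithm approximates P2 within a factor $2-\varepsilon$.*

**Proof.** Take a 2CSP with $p$ variables, alphabet $\Sigma$ and constraint set $\mathcal E$. Fix a constant $t$ with $(1-\gamma)^t<\varepsilon$. Create one *group* for each of the $M=|\mathcal E|^t$ tuples of $t$ constraints. The group has one unit-cost server for each assignment to its variables that satisfies all $t$ constraints. The budget is $B=M$.

*Covering rows.* Let $b=\lceil\log_2|\Sigma|\rceil$. Encode $x\in\Sigma$ by $\chi(x)\in\{0,1\}^{2b}$, its binary expansion followed by the complement. If $x\ne x'$, then some $r$ has $\chi_r(x)=0$ and $\chi_r(x')=1$. We form two kinds of blocks of rows, with all unspecified entries equal to zero.

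- Each group has a block with one row. The group's servers have entry $1$, and the demand is $1$.
- Each pair of groups has a block with rows $r=1,\dots,2b$ for each variable that they share. A server assigning $x$ to this variable has entry $r+\chi_r(x)$ if it is in the first group, and $r+1-\chi_r(x)$ if it is in the second. The demand is $2r+1$.

A set *meets* a row if its entries sum to at least the demand. If the 2CSP is satisfiable, a satisfying assignment gives $M$ servers that meet all rows.

Conversely, suppose that $A$ meets all rows and $|A|\le(2-\varepsilon)M$. Every group is represented in $A$, so at least $\varepsilon M$ groups have exactly one server in $A$. By the second kind of block, these servers agree on all shared variables. They extend to one assignment that satisfies every constraint in at least an $\varepsilon$ fraction of the tuples. For a no-instance this fraction is at most $(1-\gamma)^t<\varepsilon$. Hence, for a no-instance, every set of at most $(2-\varepsilon)M$ servers misses some row.

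*Making the rows monotone.* Let $R=2b+1$ and $Q=4MR+1$. Within a block, each server's entries are nondecreasing and at most $R$. The demands are strictly increasing and lie in $[1,2R]$.

Number the blocks $s=1,2,\dots$ and concatenate them into rows $j=1,\dots,m_0$. If row $j$ lies in block $s$ and has entries $e_i$ and demand $D$, put
$$h_i(j)=Q^se_i+R\sum_{1\le s'<s}Q^{s'},\qquad d_j=Q^sD.$$
Each $h_i$ is nondecreasing, and the $d_j$ are strictly increasing. Write $h_A=\sum_{i\in A}h_i$. If $A$ meets row $j$, then $h_A(j)\ge d_j$.

The second term of $h_i(j)$ is at most $Q^s/(4M)$. So if $|A|\le2M$ and $A$ misses row $j$, then
$$h_A(j)\le Q^s(D-1)+Q^s/2\le d_j-1.$$

*Latencies.* For an integer $\theta\ge1$, let $L_i$ take values in $\{0,2^{\theta d_1},\dots,2^{\theta d_{m_0}}\}$, with
$$\Pr\big(L_i\ge2^{\theta d_j}\big)=2^{-\theta h_i(j)}.$$
By independence,
$$\max_j2^{\theta(d_j-h_A(j))}\le\mathbb E[L_A]\le\sum_j2^{\theta(d_j-h_A(j))}.$$
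For a yes-instance, some set of $M$ servers therefore has mean latency at most $m_0$. For a no-instance, every set of at most $(2-\varepsilon)M$ servers has mean latency at least $2^\theta$.

*Size and conclusion.* There are at most $M|\Sigma|^{2t}$ servers, and the number of blocks is bounded in terms of $p$. Thus $d_j\le(2+\log|\Sigma|)^{g(p)}\le g'(p)|\Sigma|$ for computable functions $g,g'$. It follows that the instance has length at most $n_0\theta$, where $n_0=f(p)|\Sigma|^{O(1)}$ for a computable $f$. We may assume that $n_0$ exceeds $m_0$, $M$ and any required constant.

Choose $\theta=n_0^2$ and $b_1=m_0$. Then $n\le n_0^3$ and $2^{\sqrt n}m_0<2^\theta$. A yes-instance is feasible for P1, while a no-instance has no $(2^{\sqrt n},2-\varepsilon)$-solution. A proposed solution can be checked in polynomial time. An algorithm as in the theorem would therefore contradict Fact 1.

For P2, use $\varphi(L)=\varepsilon L/(2m_0)$. A yes-instance has optimum at most $(1+\varepsilon/2)M$. In a no-instance, every set has more than $(2-\varepsilon)M$ servers or has penalty at least $\varepsilon2^\theta/(2m_0)>2M$. A $(2-2\varepsilon)$-approximation distinguishes the two cases. Since $\varepsilon$ is arbitrary, the claim follows. □

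## 7 Conclusion

We have determined how much extra budget is needed to select a duplication set efficiently among independent servers, for a fixed number of requirements. A factor $2+\varepsilon$ suffices in randomized polynomial time, and a factor $2-\varepsilon$ does not under randomized ETH. In the algorithm, the factor two pays for a feasible set together with a proposal. In the lower bound, it pays for a second server in almost every group. The hard instances need a very large dynamic range, since Theorem 2 otherwise gives the factor $1+\varepsilon$. We leave open whether Theorem 1 can be derandomized, and whether its exponent can be made independent of $\varepsilon$.
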